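# FROM LEAST SQUARES TO THE MESSAGE-PASSING LIMIT: ONE UNSTABLE DIRECTION IS ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far the least squares solution can be deformed toward an unknown signal through critical points of smooth separable non-convex penalties. The measurements are Gaussian, noiseless, and proportional in number to the dimension $N$. The signal entries are i.i.d. with finite variance. It is shown that a chain of approximate critical points leads to any error above that of Bayes-optimal approximate message passing (AMP), while the Hessian on the feasible set keeps all but one eigenvalue above a positive constant. Conversely, except at countably many sampling ratios, no bounded chain with $o(N)$ exceptional eigenvalues reaches a smaller error, even if its penalties are picked from a compact family with knowledge of the signal. The one exceptional direction can be controlled. A projected gradient method with arbitrarily small steps follows the chain when one penalty coefficient is set by cross validation. A final stage then recovers a sparse signal exactly, provided that the sampling ratio exceeds both the AMP threshold and the density of non-zeros. The constructed penalties depend on the signal distribution.

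***Index Terms*—** Non-convex optimization, least squares solution, saddle point, projected generalized gradient, cross validation, phase transition.

## 1. INTRODUCTION

Consider recovering $\mathbf x^*\in\mathbb R^N$ from $M<N$ measurements $\mathbf y=\mathbf A\mathbf x^*$. A common approach applies a local method to

$$\min\ \sum_{i=1}^N F(x_i)\quad\text{subject to}\quad \mathbf y=\mathbf A\mathbf x \tag{1}$$

with a non-convex $F$, starting from the least squares (LS) solution $\mathbf A^\dagger\mathbf y$. Chen and Gu [1, 2] proved that their projected generalized gradient (PGG) method finds a sparse $\mathbf x^*$ if a null space condition holds and $F$ is only mildly non-convex. For their penalties this condition coincides with that of basis pursuit [2, Theorem 2]. Their guarantee therefore does not explain the gain over basis pursuit in their experiments, or say how large such a gain can be.

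The LS solution solves (1) for a quadratic $F$. One may thus deform $F$ gradually and carry the solution along, as in graduated non-convexity [3, 4]. The natural benchmark is Bayes-optimal AMP [5, 6], which is optimal among first order methods with a bounded number of iterations [7]. Its definition, however, involves no optimization landscape. This raises the following question.

> **Question**. *How close to the signal can the LS solution be carried through critical points of (1), and can a gradient method follow it?*

For Gaussian matrices, i.i.d. signals and smooth penalties, this paper gives the following answer.

> **Answer**. *If the Hessian keeps a spectral gap apart from a few directions, the limit is the Bayes-AMP error, for all but countably many sampling ratios. One exceptional direction suffices, $o(N)$ of them do no better, and PGG attains the limit with one scalar feedback.*

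Three observations lead to this answer. First, Gaussian smoothing of Bayes denoisers yields penalties whose critical points have a stable bulk spectrum at every error level above the AMP limit. Second, a volume argument shows that such critical points are rigid: along any chain from LS, they behave as denoised Gaussian observations of the signal. Third, the Hessian can fail to be positive only because of the error direction $\mathbf x-\mathbf x^*$. This direction is unknown, but motion along it can be measured by cross validation.

**Relation to prior work**: Two-step reweighting strictly improves on basis pursuit for certain signal distributions [8]. Convex penalties generally fall short of Bayes-AMP [9, 10]. The closest work is the non-convexity control of Sakata and Obuchi [11], which anneals SCAD and MCP inside AMP and has a limit slightly worse than the Bayes-AMP one. Related message-passing schemes appear in [12, 13]. Bayes-AMP can be written as message passing with time-dependent penalties [14], but its iterates are not critical points of these penalties. Fixed non-convex penalties are analyzed in [15, 16].

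Several tools are borrowed. The fixed point construction follows Bolthausen [17] and orthogonal AMP [18]. Applying a Gaussian comparison after conditioning on the iterates follows [19]. The volume argument is a Kac–Rice computation, in the spirit of [20, 21]. Cross validation for compressive sensing is studied in [22]. The final recovery stage uses the argument of [1], with the step sizes of [23].

## 2. PENALTIES, CHAINS AND THE PGG METHOD

### 2.1. Model

Let $N\to\infty$ with $M/N\to\delta\in(0,1)$, and put $\gamma=1-\delta$. The entries of $\mathbf A$ are i.i.d. standard Gaussian. Independently, the entries of $\mathbf x^*$ are i.i.d. copies of $X$, where $0<\mathbb EX^2<\infty$. The projector onto $\ker\mathbf A$ is $\mathbf Q=\mathbf I-\mathbf A^\dagger\mathbf A$.

Vectors are measured per coordinate: $\langle\mathbf u,\mathbf v\rangle=\mathbf u^{\mathrm T}\mathbf v/N$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. The Euclidean norm is $\|\cdot\|_2$. Scalar functions act coordinatewise, and "w.h.p." means with probability tending to one.

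Let $Z$ be standard Gaussian and independent of $X$. Let $\mathrm{mmse}(t)$ be the minimum mean squared error of estimating $X$ from $X+\sqrt tZ$. With $\sup\emptyset=0$, define

$$t_+=\sup\{t>0:\mathrm{mmse}(t)\ge\delta t\},\qquad t_-=\sup\{t>0:\mathrm{mmse}(t)>\delta t\}. \tag{2}$$

The limiting error of Bayes-AMP is $\delta t_+$. As a function of $\delta$, $t_+$ is monotone and $t_-$ is its right limit. Hence $t_-=t_+$ for all but countably many $\delta$. The *AMP threshold* is

$$\delta_{\rm AMP}=\sup_{t>0}\ \mathrm{mmse}(t)/t .$$

Above it $t_+=0$, and below it $t_->0$. The LS error tends to $\delta t_{\rm LS}$, where $t_{\rm LS}=\gamma\mathbb EX^2/\delta$. Comparison with linear estimation gives $t_+\le t_{\rm LS}$.

### 2.2. Chains of Critical Points

**Definition 1.** *A penalty family is a set $\mathcal F$ of $C^2$ functions with $F(0)=0$ that is compact in the norm $|F|_\circ=|F'(0)|+\sup|F''|$, and whose second derivatives share a Lipschitz constant.*

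**Definition 2.** *An $(\varepsilon,c,k)$-chain in $\mathcal F$ is a finite sequence of pairs $(F_j,\mathbf x_j)$, with $F_j\in\mathcal F$ and $\mathbf A\mathbf x_j=\mathbf y$, such that:*

1) *$F_0$ is a positive multiple of $x^2$, and $\mathbf x_0=\mathbf A^\dagger\mathbf y$;*
2) *$\|\mathbf QF_j'(\mathbf x_j)\|\le\varepsilon$;*
3) *$\|\mathbf x_{j+1}-\mathbf x_j\|+|F_{j+1}-F_j|_\circ\le\varepsilon$;*
4) *the compression of $\mathrm{diag}\,F_j''(\mathbf x_j)$ to $\ker\mathbf A$ has at most $k$ eigenvalues below $c$.*

A chain may have any length, and may depend on both $\mathbf A$ and $\mathbf x^*$.

### 2.3. PGG with Cross Validation

The method in Table 1 uses penalties $F_t$, correction functions $\psi_t$, a gain $\Lambda$, and a grid $t_{\rm LS}=s_0>s_1>\dots>s_m=t_0$. Each iteration is one PGG step for the penalty with derivative $F_t'+u\psi_t$.

**Table 1.** PGG with cross validation

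| Step | Operation |
|---|---|
| Initialize | $\mathbf x=\mathbf A^\dagger\mathbf y$. |
| Stages | For $j=1,\dots,m$, put $t=s_j$ and repeat the next three steps $n_j$ times. |
| Validate | Take $M'=\lceil\log N\rceil$ fresh standard Gaussian measurements $\mathbf y'=\mathbf A'\mathbf x^*$, and set $\widehat{\mathcal E}=\lVert\mathbf y'-\mathbf A'\mathbf x\rVert_2^2/(M'N)$. |
| Feed back | $u=\Lambda(\widehat{\mathcal E}-\delta t)/2$. |
| Descend | $\mathbf x\leftarrow\mathbf x-\kappa\mathbf Q\,(F_t'(\mathbf x)+u\psi_t(\mathbf x))$. |

The number of iterations will not depend on $N$, so validation uses $O(\log N)$ measurements in total.

## 3. MAIN CONTRIBUTIONS

A scalar lemma supplies the penalties. Let $\mathcal D$ be the convex set of $C^2$ functions $g$ such that $\sup g'<1$, $g''$ is bounded, and $g'$ has finite limits at $\pm\infty$.

**Lemma 1.** *Let $t_+<t_0<t_{\rm LS}$ and $\mathcal I=[t_0,t_{\rm LS}]$. There is a continuous curve $g_t\in\mathcal D$, $t\in\mathcal I$, lying in a finite-dimensional space, such that $g_{t_{\rm LS}}(r)=\gamma r$ and, for $R=X+\sqrt tZ$,*

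$$\mathbb Eg_t'(R)=\gamma,\qquad \mathbb Eg_t(R)^2=\gamma t,\qquad \mathbb Eg_t'(R)^2<\gamma. \tag{3}$$

Put $\eta_t(r)=r-g_t(r)$. Then $1/C\le\eta_t'\le C$ for a constant $C$. Define $F_t$ by $F_t(0)=0$ and

$$F_t'(\eta_t(r))=g_t(r),\qquad\text{so that}\qquad 1+F_t''(\eta_t(r))=1/\eta_t'(r). \tag{4}$$

The map $(t,x)\mapsto F_t''(x)$ extends continuously to $\mathcal I\times[-\infty,\infty]$. Hence $t\mapsto F_t$ is continuous in $|\cdot|_\circ$, and $\{F_t\}$ is a penalty family. Its first member is $F_{t_{\rm LS}}(x)=\gamma x^2/(2\delta)$.

**Theorem 1.** *For every $\mathcal E>\delta t_+$ there are a penalty family $\mathcal F$ and constants $c,B>0$ with the following property. For every $\varepsilon>0$, w.h.p. there is an $(\varepsilon,c,1)$-chain in $\mathcal F$, with all $\|\mathbf x_j\|\le B$, whose last point satisfies $\|\mathbf x_j-\mathbf x^*\|^2\le\mathcal E$.*

**Theorem 2.** *Let $\mathcal E<\delta t_-$. Fix any penalty family $\mathcal F$, any $c,B>0$, and any sequence $\varepsilon_N\to0$. W.h.p., every $(\varepsilon_N,c,\varepsilon_NN)$-chain in $\mathcal F$ with all $\|\mathbf x_j\|\le B$ satisfies $\|\mathbf x_j-\mathbf x^*\|^2\ge\mathcal E$ for all $j$.*

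Theorem 1 also holds with $\varepsilon$ tending to zero slowly. The two theorems therefore characterize the AMP threshold without reference to any algorithm. Above $\delta_{\rm AMP}$, chains with one exceptional direction come arbitrarily close to the signal. Below it, all chains with $o(N)$ exceptional directions stay a fixed distance away.

The chain of Theorem 1 may contain saddle points, which plain descent would leave. The next theorem shows that one measured scalar stabilizes them.

**Theorem 3.** *Let $t_+<t_0<t_{\rm LS}$, and let $F_t$ be given by (4). There are bounded Lipschitz functions $\psi_t$ and constants $\Lambda,\kappa_0>0$ with the following property. For every $\kappa\in(0,\kappa_0]$ and $\varepsilon>0$ there are $\Delta>0$ and $n_0$ such that, for every fixed grid of mesh at most $\Delta$ and all fixed $n_j\ge n_0$, w.h.p. every iterate in stage $j$ of Table 1 satisfies*

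$$\big|\|\mathbf x-\mathbf x^*\|^2-\delta s_j\big|\le\varepsilon,\qquad \|\mathbf QF_{s_j}'(\mathbf x)\|\le\varepsilon,\qquad |u|\le\varepsilon .$$

The step size may be arbitrarily small, the grid arbitrarily fine, and each stage arbitrarily long. The feedback adapts to these choices.

**Corollary 1.** *Suppose that $\delta>\max\{\delta_{\rm AMP},\mathbb P(X\ne0)\}$. Run Table 1 with a small enough $t_0$, or simply take the LS solution if it is accurate enough. Continue with PGG for the No. 6 sparseness measure of [1], with a suitable constant $\sigma$ and geometrically decreasing steps. W.h.p. the iterates converge linearly to $\mathbf x^*$.*

If the non-zero entries have a density, then $\delta_{\rm AMP}\ge\mathbb P(X\neq0)$ [24], so the condition is just $\delta>\delta_{\rm AMP}$. For Gaussian non-zeros occupying 40% of the coordinates, numerical evaluation gives $\delta_{\rm AMP}\approx0.59$ [6], whereas basis pursuit needs $\delta\approx0.75$.

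## 4. THEORETICAL ANALYSIS

Gordon's escape theorem [25] is used in the following form. Let $T$ be a closed subset of a Euclidean unit sphere whose Gaussian width $\mathbb E\sup_{\mathbf v\in T}\mathbf v^{\mathrm T}\boldsymbol\xi$ is at most $(1-\epsilon)\sqrt{m}$, with $\epsilon>0$ fixed. Then a uniformly random subspace of codimension $m$ misses $T$ with probability tending to one as $m\to\infty$, uniformly in $T$.

### 4.1. Proof of Lemma 1

Write $R_u=X+\sqrt uZ$. Fix $t\in\mathcal I$ and $a\ge0$, and put $u=t+a$. Since $u>t_+$, the function $\phi_0(r)=r-\mathbb E[X\mid R_u=r]$ satisfies

$$\mathbb E\phi_0(R_u)^2=\mathbb E[\sqrt uZ\phi_0(R_u)]=u-\mathrm{mmse}(u)>\gamma u .$$

The posterior mean is non-decreasing. Approximate it in $L^2$ by a non-decreasing $C^2$ function with compactly supported derivative, and let $\phi$ be the resulting approximation of $\phi_0$. Then $\phi'\le1$. By Stein's identity, $b=\mathbb E\phi'(R_u)$ satisfies $b>\gamma$ and $\gamma\mathbb E\phi(R_u)^2<ub^2$. Thus $g=\gamma\phi/b\in\mathcal D$ has $\mathbb Eg'(R_u)=\gamma$ and $\mathbb Eg(R_u)^2<\gamma u$.

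Now smooth it: $\bar g(r)=\mathbb Eg(r+\sqrt aZ)$. Bessel's inequality for the orthonormal pair $1,Z$ gives

$$\bar g(r)^2+a\bar g'(r)^2\le\mathbb Eg(r+\sqrt aZ)^2 .$$

Consequently $\bar g\in\mathcal D$, $\mathbb E\bar g'(R_t)=\gamma$, and

$$\big(\mathbb E\bar g(R_t)^2-\gamma t\big)+a\big(\mathbb E\bar g'(R_t)^2-\gamma\big)<0 .$$

Both brackets are convex functionals on $\{g\in\mathcal D:\mathbb Eg'(R_t)=\gamma\}$. If they could not be made negative simultaneously, separation in $\mathbb R^2$ would give a non-trivial non-negative combination of them that is never negative. The last display excludes every combination with a positive first coefficient. The function $\gamma r$ excludes the remaining one. So some $g$ makes both brackets negative.

For $s$ near $t$, the function $\gamma g/\mathbb Eg'(R_s)$ has the same properties at level $s$. A finite partition of unity gives a continuous curve $g_t^0$ with these properties on all of $\mathcal I$.

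Finally, consider $\theta\mapsto\mathbb E\big((1-\theta)g_t^0(R_t)+\theta\gamma R_t\big)^2-\gamma t$. This convex quadratic is negative at $0$ and equals $\gamma\delta(t_{\rm LS}-t)\ge0$ at $1$. Its unique root in $(0,1]$ is continuous in $t$, and equals $1$ at $t_{\rm LS}$. The corresponding mixture satisfies (3). ∎

### 4.2. A Limiting Model

Let $\Xi_1,\Xi_2,\dots$ be i.i.d. standard Gaussian and independent of $X$. Let $\mathcal H=L^2(X,\Xi_1,\Xi_2,\dots)$, and let $\mathcal G$ be the closed span of the $\Xi_i$.

Choose an orthonormal basis $(\Theta_i)$ of $\mathcal G^\perp$ in which $\Theta_i$ depends only on $X,\Xi_1,\dots,\Xi_{i-1}$. To obtain one, take bases of the successive orthogonal differences of the spaces $\mathcal G^\perp\cap L^2(X,\Xi_1,\dots,\Xi_\ell)$ and enumerate them diagonally. Let $U:\mathcal G^\perp\to\mathcal G$ be the unitary map with $U\Theta_i=\Xi_i$. Define

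$$\mathcal V=\{\sqrt\gamma\,e+\sqrt\delta\,Ue: e\in\mathcal G^\perp\},\qquad\text{so that}\qquad\mathcal V^\perp=\{\sqrt\delta\,e-\sqrt\gamma\,Ue: e\in\mathcal G^\perp\}. \tag{5}$$

Let $\mathcal Q$ be the projector onto $\mathcal V$.

Let $\boldsymbol\xi_i$ be i.i.d. standard Gaussian vectors independent of $\mathbf x^*$. If $f\in\mathcal H$ depends on finitely many variables, let $f^N$ be its coordinatewise evaluation at $(\mathbf x^*,\boldsymbol\xi_1,\dots)$. Write $\mathbf v\rightsquigarrow f$ if for each $\epsilon>0$ there is such a function $\tilde f$ with $\|\tilde f-f\|<\epsilon$ and, w.h.p., $\|\mathbf v-\tilde f^N\|<\epsilon$. This relation is preserved by linear combinations and by coordinatewise Lipschitz maps. By the law of large numbers, it implies convergence of inner products in probability.

**Lemma 2.** *The $\boldsymbol\xi_i$ can be coupled with $\mathbf A$ so that $\mathbf v\rightsquigarrow f$ implies $\mathbf Q\mathbf v\rightsquigarrow\mathcal Qf$. Moreover, there are orthonormal vectors $\mathbf a_i\in\ker\mathbf A$ and $\mathbf b_i\perp\ker\mathbf A$ with*

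$$\mathbf a_i\rightsquigarrow\sqrt\gamma\,\Theta_i+\sqrt\delta\,\Xi_i,\qquad\mathbf b_i\rightsquigarrow\sqrt\delta\,\Theta_i-\sqrt\gamma\,\Xi_i .$$

*For each fixed $\ell$, given $\mathbf x^*$ and $(\boldsymbol\xi_i,\mathbf a_i,\mathbf b_i)_{i\le\ell}$, the part of $\ker\mathbf A$ in $W_\ell=\{\mathbf a_i,\mathbf b_i:i\le\ell\}^\perp$ is a uniformly random subspace of $W_\ell$ of codimension $M-\ell$.*

*Proof.* Use induction on $i$. Let $\mathbf e$ be the normalized projection of $\Theta_i^N$ onto $W_{i-1}$. Then $\mathbf e\rightsquigarrow\Theta_i$. By rotation invariance,

$$\mathbf Q\mathbf e=\cos^2\!\alpha\ \mathbf e+\cos\alpha\sin\alpha\ \mathbf z,$$

where $\cos^2\alpha\to\gamma$ in probability and $\mathbf z$ is conditionally uniform on the unit sphere of $W_{i-1}\cap\mathbf e^\perp$.

Give $\mathbf z$ an independent $\chi$-distributed length, and add independent Gaussian components in the remaining $2i-1$ directions. This produces a standard Gaussian $\boldsymbol\xi_i$, independent of the past, with $\|\boldsymbol\xi_i-\mathbf z\|\to0$. Put $\mathbf a_i=\cos\alpha\,\mathbf e+\sin\alpha\,\mathbf z$ and $\mathbf b_i=\sin\alpha\,\mathbf e-\cos\alpha\,\mathbf z$. The remaining conditional law is invariant under rotations of $W_i$.

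The limits of the $\mathbf a_i$ and $\mathbf b_i$ form a basis of $\mathcal H$, and both projectors are contractions. The first claim follows. ∎

### 4.3. The Critical Curve and the Proof of Theorem 1

If $\mathcal E>\delta t_{\rm LS}$, the LS solution alone is a suitable chain. Otherwise choose $t_0\in(t_+,\mathcal E/\delta)$ and apply Lemma 1.

*The curve.* For a unit vector $Y\in\mathcal G$, put

$$e_t(Y)=\frac{\gamma\sqrt t\,Y-g_t(X+\sqrt t\,Y)}{\sqrt{\gamma\delta t}} .$$

By (3) and Stein's identity, $e_t(Y)$ is a unit vector in $\mathcal G^\perp$. Expand it in Hermite polynomials given $X$, and use $1-\varrho^k\le k(1-\varrho)$ for $|\varrho|\le1$. This gives

$$\|e_t(Y)-e_t(Y')\|^2\le\frac{\mathbb Eg_t'^2-\gamma^2}{\gamma\delta}\,\|Y-Y'\|^2 .$$

By (3), the factor is below one, uniformly on $\mathcal I$. Hence $Y\mapsto Ue_t(Y)$ has a unique fixed point $Z_t$ on the unit sphere of $\mathcal G$, and $Z_t$ is continuous in $t$.

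Write $e_t=e_t(Z_t)$, $R_t=X+\sqrt tZ_t$ and $x_t=\eta_t(R_t)$. Then

$$h_t:=x_t-X=\sqrt{\delta t}\,(\sqrt\gamma\,e_t+\sqrt\delta\,Z_t)\in\mathcal V,\qquad G_t:=F_t'(x_t)=\sqrt{\gamma t}\,(\sqrt\gamma\,Z_t-\sqrt\delta\,e_t)\in\mathcal V^\perp. \tag{6}$$

Thus $x_t$ is feasible and critical in the limiting model, with error $\|h_t\|^2=\delta t$. At $t_{\rm LS}$, $x_t$ is a multiple of $G_t$, so it equals $X-\mathcal QX$, the limit of the LS solution.

*Curvature.* Let $D=F_t''(x_t)$ and $p=1/(1+D)=\eta_t'(R_t)$. By (3), $\mathbb Ep=\delta$ and $\mathbb Ep^2<\delta$. Choose $c\in(0,\gamma/\delta]$ with $4c\le(1-\sqrt{\mathbb Ep^2/\delta})^2/C$ for all $t\in\mathcal I$.

For any unit vector $v$, any $Y$, and any multiplier $\tilde p=1/(1+\tilde D)\in[1/C,C]$, completing the square gives

$$1+\langle v,\tilde Dv\rangle\ge\frac2{\sqrt\delta}\langle v,Y\rangle-\frac1\delta\langle Y,\tilde pY\rangle+\frac1C\Big\|v-\frac{\tilde pY}{\sqrt\delta}\Big\|^2 . \tag{7}$$

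Let $v=\sqrt\gamma\,U^{-1}Y+\sqrt\delta\,Y\in\mathcal V$ be a unit vector orthogonal to $h_t$. Then $Y\perp Z_t$, so $Y$ is independent of $p$. For $\tilde p=p$, the right side of (7) is therefore at least $2-1+4c$. Since $\|(\tilde p-p)Y\|\le3^{1/4}\|\tilde p-p\|_{L^4}$, it follows that

$$\langle v,\tilde Dv\rangle\ge2c\|v\|^2\quad\text{for } v\in\mathcal V\cap h_t^\perp, \tag{8}$$

whenever $1+\tilde D\in[1/C,C]$ and $\|\tilde D-D\|$ is small enough.

*Finite $N$.* Fix $t$ and a large $\ell$. Put $\theta_i=\sqrt{\delta t}\,\langle Z_t,\Xi_i\rangle$ and $\hat{\mathbf x}=\mathbf x^*+\sum_{i\le\ell}\theta_i\mathbf a_i$. This point is feasible, and its limit in $\mathcal H$ tends to $x_t$ as $\ell\to\infty$. By Lemma 2, its projected gradient is arbitrarily small w.h.p.

Consider unit vectors $\mathbf v=\sum_{i\le\ell}\alpha_i\mathbf a_i+\mathbf v'$ with $\alpha\perp\theta$ and $\mathbf v'\in W_\ell$. Call $\mathbf v$ *bad* if $\langle\mathbf v,F_t''(\hat{\mathbf x})\mathbf v\rangle\le c$. Badness depends only on the data conditioned on in Lemma 2.

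Take a fresh Gaussian vector $\boldsymbol\xi$, and put $\mathbf Y=\sum\alpha_i\boldsymbol\xi_i+\|\mathbf v'\|\boldsymbol\xi$ and $\tilde{\mathbf p}=1/(1+F_t''(\hat{\mathbf x}))$. The law of large numbers applies uniformly in the $\ell+1$ coefficients of $\mathbf Y$. Since $\alpha\perp\theta$, the quantities $\langle\mathbf Y,\tilde{\mathbf p}\mathbf Y\rangle$ and $\|\tilde{\mathbf p}\mathbf Y\|^2$ are w.h.p. arbitrarily close to $\delta$ and $\mathbb Ep^2$ when $\ell$ is large. So (7) shows that every bad vector has $\langle\mathbf v,\mathbf Y\rangle\le\sqrt\delta(1-c)$. On the other hand, uniformly in $\mathbf v$,

$$\langle\mathbf v,\mathbf Y\rangle=\sqrt\delta\,(1-\|\mathbf v'\|^2)+\|\mathbf v'\|\langle\mathbf v',\boldsymbol\xi\rangle+o_{\mathbb P}(1).$$

Hence w.h.p. every bad vector has $\mathbf v'\ne0$ and $\langle\mathbf v'/\|\mathbf v'\|,\boldsymbol\xi\rangle\le\sqrt\delta(1-c/2)$. By Gaussian concentration, the set of these directions, scaled to the Euclidean unit sphere, has width at most $(1-c/4)\sqrt{M-\ell}$ w.h.p. By Lemma 2 and Gordon's theorem, $\ker\mathbf A$ contains no bad vector.

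The Hessian at $\hat{\mathbf x}$ thus exceeds $c$ on a hyperplane of $\ker\mathbf A$, and has at most one eigenvalue below $c$. Start from the LS solution, and take these points along a fine grid in $\mathcal I$. Continuity of $x_t$ and $F_t$ yields the required chain. ∎

### 4.4. Proof of Theorem 2

Assume $t_->0$ and $\mathcal E>0$. Choose $t_1\in(\mathcal E/\delta,t_-)$ with $\mathrm{mmse}(t_1)>\delta t_1$. Enlarge $B$ so that it also bounds $c$, $|F|_\circ$ and the Lipschitz constant of $F''$. Put $d=N-M$.

For a member $(F,\mathbf x)$ of a chain, let $\mathbf h=\mathbf x-\mathbf x^*$ and $\mathbf G=F'(\mathbf x)$. Let $\mathbf H$ be the Hessian on $\ker\mathbf A$. Let $\tilde{\mathbf H}$ be $\mathbf H$ with its eigenvalues below $c$ replaced by $B$. Define

$$t=\frac{\|\mathbf h\|^2}\delta,\qquad\omega=\sqrt{\frac\delta\gamma}\,\frac{\|\mathbf G\|}{\|\mathbf h\|},\qquad\omega_0=\frac{\delta\,d}{\gamma\,\mathrm{tr}\,\tilde{\mathbf H}^{-1}},\qquad\mathbf w=\mathbf h+\frac{\mathbf G}{\omega}.$$

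Note that $\omega_0\in[\delta c/\gamma,\delta B/\gamma]$. Call the member *regular* if

$$t\ge t_1/2,\qquad|\omega-\omega_0|\le\tfrac c2\min\{1,\delta/\gamma\},\qquad\inf F''+\omega\ge c/2 .$$

W.h.p. $\|\mathbf x^*\|$ is bounded, so the triples $(F,t,\omega)$ of regular members lie in a fixed compact set on which these lower bounds hold. Below, $o(1)$ is uniform over members. Distances between laws are bounded-Lipschitz distances.

**Lemma 3.** *W.h.p. every regular member satisfies:*

1) *$|\omega-\omega_0|=o(1)$;*
2) *the empirical law of $(\mathbf x^*,\mathbf w)$ is within $o(1)$ of the law of $(X,\sqrt tZ)$;*
3) *$\inf F''+\omega\ge c-o(1)$;*
4) *$\delta t\ge\mathrm{mmse}(t)-o(1)$.*

*Proof. Step 1: the determinant.* Suppose that the spectral laws of bounded deterministic diagonal matrices converge to $\mu$. The mean spectral laws of their compressions to $\ker\mathbf A$ then converge to the free compression $\nu$, whose $R$-transform is $R_\nu(z)=R_\mu(\gamma z)$ [26, 27].

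This also applies to diagonal matrices that depend on $\mathbf A$. Indeed, by concentration on $SO(N)$ [28], a normalized Lipschitz linear statistic of the compression deviates from its mean by $\epsilon$ with probability $e^{-\Omega(\epsilon^2N^2)}$. A sup-norm net of the bounded diagonal matrices has only $e^{O(N)}$ elements. So w.h.p. the approximation is uniform over all of them.

On this event, take any sequence of members along which the law of $F''(\mathbf x)$ converges to some $\mu$. By Definition 2, $\nu$ is supported in $[c,B]$. Write $m_\mu(z)=\int(s+z)^{-1}d\mu(s)$. The relation between the $R$-transforms, continued analytically to the upper half-plane, reads

$$\gamma m_\nu(z)=m_\mu(\Omega(z)),\qquad\Omega(z):=z+\frac{\delta}{\gamma m_\nu(z)} .$$

The function $\Omega$ is analytic near $(-c,\infty)$. There it is real with $\Omega'\ge1$, and $\Omega(0)$ is the limit of $\omega_0$. Hence $m_\mu$ extends analytically, with real values, across $(\omega_0-c,\infty)$. Stieltjes inversion gives

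$$\operatorname{supp}\mu\subset[c-\omega_0,\infty). \tag{9}$$

For $z>-c$ we have

$$\gamma\int\log(s+z)\,d\nu=\int\log(s+\Omega(z))\,d\mu+\delta\log\frac{\delta}{\Omega(z)-z}+\gamma\log\gamma .$$

Indeed, both sides have derivative $\gamma m_\nu(z)$, and their difference vanishes at infinity. Put $\Phi(\omega)=\int\log(s+\omega)\,d\mu-\delta\log\omega$. Setting $z=0$ gives

$$\gamma\int\log s\,d\nu=\Phi(\omega_0)+\delta\log\delta+\gamma\log\gamma .$$

Moreover, $\Phi'(\Omega(z))=z\,m_\mu(\Omega(z))/\Omega(z)$ whenever $\Omega(z)>0$. So $\omega_0$ is the strict minimizer of $\Phi$ on $\omega>\max\{0,\omega_0-c\}$.

Every sequence of regular members has a subsequence of this kind on which $\omega$ also converges. Therefore all regular members satisfy

$$\frac1N\log\det\tilde{\mathbf H}\le\frac1N\sum_i\log\Big(1+\frac{F''(x_i)}\omega\Big)+\gamma\log(\gamma\omega)+\delta\log\delta-\chi+o(1). \tag{10}$$

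Here $\chi=0$ is always allowed, and a constant $\chi=\chi(\epsilon)>0$ is allowed when $|\omega-\omega_0|\ge\epsilon$.

*Step 2: an upper bound on volume.* Let $a=a_N\ge1/N$ tend to zero so slowly that $\varepsilon_N\le a^2$ and the compact set of triples has an $a^2$-net with at most $N$ points. Condition on $\mathbf x^*$, and fix a net point $(F,t,\omega)$. For arbitrary $\mathbf h\in\mathbb R^N$, define $\mathbf x$, $\mathbf G$ and $\mathbf w$ as above using this triple, and put

$$q(\mathbf h)=\prod_i\frac{e^{-w_i^2/2t}}{\sqrt{2\pi t}}\Big(1+\frac{F''(x_i)}\omega\Big).$$

Since $\inf F''+\omega>0$, $q$ is a probability density. Under it, the $w_i$ are i.i.d. $\mathcal N(0,t)$.

Let $\mathcal S$ be the set of $\mathbf h$ for which $\|\mathbf h\|^2-\delta t$, $\|\mathbf G\|^2-\gamma t\omega^2$ and $\langle\mathbf h,\mathbf G\rangle$ are all at most $\sqrt a$ in absolute value. For a measurable $\mathcal B\subset\mathcal S$, define

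$$V(\mathcal B)=\int_{\mathcal B\cap\ker\mathbf A}q(\mathbf h)\,\mathbf 1\{\|\mathbf Q\mathbf G\|\le a+a^{3/2}\}\,d\mathbf h ,$$

where the integral is with respect to $d$-dimensional Lebesgue measure. Polar coordinates give

$$\mathbb EV(\mathcal B)=\frac{|S^{d-1}|}{|S^{N-1}|}\int_{\mathcal B}\frac{q(\mathbf h)}{\|\mathbf h\|_2^{M}}\ \mathbb P\big(\|\mathbf Q\mathbf G\|\le a+a^{3/2}\,\big|\,\mathbf h\in\ker\mathbf A\big)\,d\mathbf h .$$

Given $\mathbf h\in\ker\mathbf A$, consider the component of $\mathbf G$ orthogonal to $\mathbf h$. The fraction of its squared norm lying in $\ker\mathbf A$ has the law $\mathrm{Beta}((d-1)/2,M/2)$. By Stirling's formula, on $\mathcal S$,

$$\frac{|S^{d-1}|}{|S^{N-1}|\,\|\mathbf h\|_2^M}=\frac{e^{o(N)}}{(2\pi e\delta t)^{M/2}\gamma^{d/2}},\qquad\mathbb P(\cdots)\le\Big(\frac{a^2}{\gamma t\omega^2}\Big)^{d/2}\frac{e^{o(N)}}{\gamma^{d/2}\delta^{M/2}} .$$

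Thus

$$\mathbb EV(\mathcal B)\le q(\mathcal B)\,a^de^{N(\Gamma+o(1))},\qquad\Gamma=-\gamma\log\omega-\tfrac12\log t-\tfrac\delta2\log(2\pi e)-\delta\log\delta-\tfrac{3\gamma}2\log\gamma . \tag{11}$$

Fix $\epsilon>0$. Let $\mathcal B_\epsilon\subset\mathcal S$ be the set where the empirical law of $(\mathbf x^*,\mathbf w)$ is at least $\epsilon$ away from that of $(X,\sqrt tZ)$. W.h.p. over $\mathbf x^*$, the bounded differences inequality gives $q(\mathcal B_\epsilon)\le e^{-c_\epsilon N}$ with $c_\epsilon>0$. By Markov's inequality, w.h.p. both $V(\mathcal S)$ and $V(\mathcal B_\epsilon)$ are at most $N^2$ times the bound (11), at all net points.

*Step 3: a lower bound on volume.* Take a regular member and the nearest net point. Let $\mathbf v=a\tilde{\mathbf H}^{-1}\boldsymbol\zeta$, with $\boldsymbol\zeta$ uniform in $\{\boldsymbol\zeta\in\ker\mathbf A:\|\boldsymbol\zeta\|\le1\}$. Then

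$$\|\mathbf v\|\le a/c,\qquad\|\mathbf H\mathbf v\|\le a,\qquad\mathbb Ev_i^4=O(a^4).$$

Taylor's formula and Markov's inequality show that $\|\mathbf QF'(\mathbf x+\mathbf v)\|\le a+O(a^2)$ on at least half of this ellipsoid. Passing to the net point changes this by $O(a^2)$. For large $N$, all the points $\mathbf h+\mathbf v$ lie in $\mathcal S$. On them $\|\mathbf w\|^2=t+o(1)$, so

$$q=(2\pi et)^{-N/2}e^{o(N)}\prod_i\big(1+F''(x_i)/\omega\big).$$

The ellipsoid has volume $a^d(2\pi e/\gamma)^{d/2}e^{o(N)}/\det\tilde{\mathbf H}$. By (10), its good half contributes at least

$$a^de^{N(\Gamma+\chi-o(1))}$$

to $V(\mathcal S)$. This contradicts Step 2 if $|\omega-\omega_0|\ge\epsilon$. If the distance in 2) exceeds $2\epsilon$, the whole ellipsoid lies in $\mathcal B_\epsilon$, which again contradicts Step 2. Since $\epsilon$ is arbitrary, 1) and 2) follow.

Finally, $\mathbf x^*+\mathbf w=\mathbf x+F'(\mathbf x)/\omega$, and $x\mapsto x+F'(x)/\omega$ is a uniformly bi-Lipschitz bijection. By 2), along any convergent subsequence the limiting law of $(\mathbf x^*,\mathbf x)$ is that of $(X,\eta(X+\sqrt tZ))$, for a bi-Lipschitz bijection $\eta$. Its second marginal has full support, so (9) and 1) give 3). The definition of $\mathrm{mmse}$ and lower semicontinuity of the squared error give 4). ∎

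The initial member of a chain has $F''\equiv b\ge c$. It satisfies $t=t_{\rm LS}+o(1)$ and $\omega=\delta b/\gamma+o(1)=\omega_0+o(1)$, so it is regular.

As long as $t\ge t_1/2$, the quantities $t$, $\omega$ and $\inf F''$ change by $o(1)$ between consecutive members. So does $\omega_0$, by the Hoffman–Wielandt inequality. By 1) and 3), a regular member with $t>t_1$ is therefore followed by a regular member. The errors do not accumulate, because Lemma 3 restores the margins at each step.

If a chain reached $t\le t_1$, its first such member would be regular with $t=t_1-o(1)$. Then 4) would contradict $\mathrm{mmse}(t_1)>\delta t_1$. ∎

### 4.5. Proof of Theorem 3

Let $\bar h_t=\mathbb E[h_t\mid R_t]$. By (6), $\bar h_t\perp G_t$. Also $\|\bar h_t\|^2=\delta t-\mathrm{mmse}(t)$ is bounded below on $\mathcal I$.

For a bounded Lipschitz $\psi$, the quantity $\|\psi(x_t)-\bar h_t\|^2=\|\psi(x_t)-h_t\|^2-\mathrm{mmse}(t)$ is continuous in $t$. By density and a finite partition of unity, there is a continuous curve $\psi_t$ for which $\|\psi_t(x_t)-\bar h_t\|$ is as small as desired on $\mathcal I$.

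In the limiting model, one iteration of Table 1 is

$$T_t(x)=x-\kappa\mathcal Q\Big(F_t'(x)+\tfrac\Lambda2\big(\|x-X\|^2-\delta t\big)\psi_t(x)\Big).$$

It fixes $x_t$. Its formal linearization there is $I-\kappa L_t$, where

$$L_tv=\mathcal Q\big(Dv+\Lambda\langle h_t,v\rangle\psi_t(x_t)\big),\qquad v\in\mathcal V .$$

**Lemma 4.** *If $\psi_t(x_t)$ is close enough to $\bar h_t$ and $\Lambda$ is large enough, the spectrum of every $L_t$ lies in the open right half-plane.*

*Proof.* Drop the subscript $t$, write $\psi=\psi_t(x_t)$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. By (8), $L$ is a finite-rank perturbation of a positive definite operator. It therefore suffices to show that $z+L$ is injective for $\operatorname{Re}z\ge0$ and $\operatorname{Im}z\ge0$.

*An auxiliary parameter.* For $\operatorname{Re}\omega\ge1$, put $P=(D+\omega)^{-1}$, $m(\omega)=\mathbb EP$ and $\vartheta=\delta\,\mathbb E|P|^2/|m|^2$. Since $1+D\in[1/C,C]$, uniformly in $\omega$ and $t$,

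$$\operatorname{Re}(\omega P)\ge c',\qquad\omega P=1+O(1/|\omega|),\qquad\delta/m=\delta\omega+O(1), \tag{12}$$

for a constant $c'>0$. The first bound follows from $\operatorname{Re}(\omega P)=(|\omega|^2+D\operatorname{Re}\omega)/|D+\omega|^2$.

Cauchy–Schwarz gives $\operatorname{Re}(1/m(\omega))\ge1/m(\operatorname{Re}\omega)\ge1/m(1)=1/\delta$. Also $\operatorname{Im}(\delta/m)=\vartheta\operatorname{Im}\omega$. So $\omega\mapsto z+\delta/m(\omega)$ maps a large bounded convex part of $\{\operatorname{Re}\omega\ge1,\operatorname{Im}\omega\ge0\}$ into itself. Take a fixed point $\omega$, real if $z$ is real.

Then $\vartheta<1$. For non-real $z$, this follows from $\operatorname{Im}\omega=\operatorname{Im}z+\vartheta\operatorname{Im}\omega$. For real $z$, $\vartheta$ is non-increasing in $\omega$ by Cauchy–Schwarz, and equals $\mathbb Ep^2/\delta<1$ at $\omega=1$. Put $\theta=\omega-z=\delta/m$.

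*The form of an eigenvector.* Suppose that $(z+L)v=0$. Put $\alpha=\langle h,v\rangle$ and $w=(D+\omega)v+\Lambda\alpha\psi$. Then

$$\mathcal Qw=\theta v,\qquad v=P(w-\Lambda\alpha\psi). \tag{13}$$

Let $Y\in\mathcal G$ be orthogonal to $Z_t$, and hence independent of $(X,Z_t)$. By (5), $\mathcal QY=\delta Y+\sqrt{\gamma\delta}\,U^{-1}Y$. Pairing (13) with $Y$ gives

$$\sqrt{\gamma\delta}\,\langle w,U^{-1}Y\rangle=\langle w,(\theta P-\delta)Y\rangle .$$

The function $\theta P-\delta$ has mean zero. So $(\theta P-\delta)Y$ lies in $\mathcal K=\mathcal G^\perp\cap e_t^\perp$, and its squared norm is $\delta(\vartheta-\delta)\|Y\|^2$. Choose $U^{-1}Y$ to be the complex conjugate of the $\mathcal K$-component of $w$. Since $\delta(\vartheta-\delta)<\gamma\delta$, that component vanishes.

By (6), $h$ and $G$ span the same plane as $e_t$ and $Z_t$. Hence

$$w=Y+\beta h+\beta'G,\qquad Y\in\mathcal G\cap Z_t^\perp,\qquad\beta=\theta\alpha/\|h\|^2 .$$

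Pair the second equation in (13) with $G$ and with $h$, and eliminate $\beta'$. With

$$S(f_1,f_2)=\mathbb E[Pf_1f_2]-\frac{\mathbb E[Pf_1G]\,\mathbb E[Pf_2G]}{\mathbb E[PG^2]},$$

the result is $\alpha=\beta S(h,h)-\Lambda\alpha S(h,\psi)$.

If $\alpha=0$, then $\beta=\beta'=0$ and $\mathcal QY=\theta PY$. Taking norms gives $\delta\|Y\|^2=\delta\vartheta\|Y\|^2$, so $v=0$.

If $\alpha\neq0$, then

$$\Lambda\,\omega S(h,\psi)=\theta\,\frac{\omega S(h,h)}{\|h\|^2}-\omega . \tag{14}$$

By (12) and $h\perp G$, the right side is $-\gamma\omega+O(1)$. Its real part is bounded above.

For the left side, $P$, $G$ and $\psi$ are functions of $R_t$, so $S(h,\psi)=S(\bar h,\psi)$. With $b=\mathbb E[P\bar hG]/\mathbb E[PG^2]$,

$$\operatorname{Re}\,\omega S(\bar h,\bar h)=\mathbb E\big[\operatorname{Re}(\omega P)\,|\bar h-bG|^2\big]\ge c'\|\bar h\|^2 .$$

Also $|\omega S(f_1,f_2)|=O(\|f_1\|\|f_2\|)$. Thus $\operatorname{Re}\,\omega S(h,\psi)$ is bounded below by a positive constant when $\psi$ is close to $\bar h$. For large $\Lambda$, (14) is impossible. ∎

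*Nonlinear stability.* For $x\in X+\mathcal V$ and $s\in\mathcal I$, we have exactly $T_s(x)-x_s=(I-\kappa L_{s,x})(x-x_s)$, where

$$L_{s,x}v=\mathcal Q\Big(\tilde Dv+\tfrac\Lambda2\langle h_s+x-X,v\rangle\psi_s(x)\Big),\qquad\tilde D=\int_0^1F_s''\big(x_s+\lambda(x-x_s)\big)\,d\lambda .$$

Fix $t$, and let $(s,x)\to(t,x_t)$. By (8), there is a constant $C_0$, independent of $t$, such that $\mathcal Q\tilde D+C_0h_t\langle h_t,\cdot\rangle\succeq c$ on $\mathcal V$ near this limit. For $\kappa$ below a fixed constant, $I-\kappa L_{s,x}$ is therefore the sum of two operators:

- a self-adjoint operator of norm at most $1-\kappa c$, which converges strongly;
- an operator of rank at most two, which converges in norm.

Expand a product of $\ell$ such sums. Each term containing a finite-rank factor converges in norm. Hence the upper limit of the norm of the product is at most

$$\|(I-\kappa L_t)^\ell\|+2(1-\kappa c)^\ell .$$

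If $I-\kappa L_t$ has spectral radius below one, this is less than $1/2$ for large $\ell$.

By Lemma 4, the spectral radius is below one for some small $\kappa=\kappa(t)$. Taking $x=x_s$ above shows that it remains below one for $I-\kappa L_s$ with $s$ near $t$. It then remains so for all smaller steps. A finite cover of $\mathcal I$ gives a common $\kappa_0$.

For fixed $\kappa\le\kappa_0$, apply the product bound again to $\ell$ successive iterates. A second finite cover gives $r_0,C_1>0$ and $\lambda<1$ such that

$$\|T_s^n(x)-x_s\|\le C_1\lambda^n\|x-x_s\|\qquad\text{for all } s\in\mathcal I \text{ and } \|x-x_s\|\le r_0 .$$

Take a small $r\le r_0$. Choose $n_0$ with $C_1\lambda^{n_0}\le1/2$, and choose $\Delta$ so that $\|x_{s_j}-x_{s_{j-1}}\|\le r/2$. By induction, stage $j$ starts within $r$ of $x_{s_j}$, stays within $C_1r$, and ends within $r/2$. For small $r$, the three bounds of the theorem hold in the limiting model with $\varepsilon/2$ in place of $\varepsilon$.

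For finite $N$, $\widehat{\mathcal E}$ equals $\|\mathbf x-\mathbf x^*\|^2$ times an independent $\chi^2_{M'}/M'$ variable. Lemma 2 and induction over the fixed number of iterations show that each iterate $\rightsquigarrow$ its counterpart in the model. ∎

### 4.6. Proof of Corollary 1

Let $S_0$ be the set of zeros of $\mathbf x^*$, and put $\rho=\mathbb P(X\ne0)<\delta$. Split $\boldsymbol\xi$ on $S_0$ by soft thresholding at level $\lambda$. This shows that the set $\{\|\mathbf h\|=1,\ N^{-1}\sum_{S_0}|h_i|\le4b\}$, scaled to the Euclidean unit sphere, has width at most

$$\sqrt N\Big(\sqrt{\rho+\mathbb E(|Z|-\lambda)_+^2}+4b\lambda+o(1)\Big).$$

Choose $\lambda$ large and then $b\in(0,1/4]$ small, so that the bracket is below $\sqrt\delta$. By Gordon's theorem, w.h.p. every $\mathbf h\in\ker\mathbf A$ satisfies $N^{-1}\sum_{S_0}|h_i|\ge4b\|\mathbf h\|$.

Choose $\sigma$ with $\mathbb P(0<|X|<2/\sigma)<b^2$. After normalization, the No. 6 measure has generalized gradient $f(x)=\mathrm{sign}(x)(1-\sigma|x|)_+$. With $\mathbf h=\mathbf x-\mathbf x^*$, the product $f(x_i)h_i$ is at least

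- $|h_i|-\sigma h_i^2$ if $x_i^*=0$;
- $-\sigma h_i^2$ if $|x_i^*|\ge2/\sigma$;
- $-|h_i|$ otherwise.

Hence $\langle f(\mathbf x),\mathbf h\rangle\ge3b\|\mathbf h\|-\sigma\|\mathbf h\|^2\ge2b\|\mathbf h\|$ for feasible $\mathbf x$ with $\|\mathbf h\|\le b/\sigma$. Since $t_+=0$, Theorem 3 reaches this ball.

If $\|\mathbf h\|\le r\le b/\sigma$, a PGG step of size $\kappa=br$ gives

$$\|\mathbf h^+\|^2\le\|\mathbf h\|^2-4b^2r\|\mathbf h\|+b^2r^2\le(1-3b^2)r^2 .$$

Repeating with $r$ multiplied by $\sqrt{1-3b^2}$ at each step proves the claim. ∎

## 5. CONCLUSION

For Gaussian measurements and i.i.d. signals, the Bayes-AMP threshold has a geometric meaning. It is the sampling ratio above which the LS solution can be carried arbitrarily close to the signal through critical points of smooth separable penalties with a spectral gap. Allowing one exceptional direction is as good as allowing $o(N)$, and cross validation lets the PGG method traverse that direction.

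The results have several limits. They are asymptotic and not uniform over signals, and the iteration count of Table 1, although independent of $N$, is not explicit. The intermediate penalties are weakly convex, but they depend on $\delta$ and on the law of $X$, and are not sparseness measures in the sense of [1]. Theorem 2 does not cover non-smooth penalties, or chains whose bulk spectrum touches zero.
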